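\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Analysis for Federated Learning with Noisy Uplink and Downlink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Upadhyay and Hashemi for federated averaging over noisy channels. The theorem concerns smooth, non-negative, non-convex losses and partial participation, and it assumes no bound on client dissimilarity. We write a communication round as one gradient step with a centered error and a remainder, and control both by the same second-moment estimate for a single random client. The step size, the threshold on the number of rounds and the output distribution are the original ones, and no term of the bound increases. The initial-loss term is halved and the downlink term is more than halved. As in the original proof, the uplink noise is multiplied by the step size. The original pseudocode omits this factor. We show that the stated bound is false without it, and we give the correct uplink term for that case too.
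\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model on data that remain with the clients. The basic method is Federated Averaging (\texttt{FedAvg}) \cite{mcmahan}. In each round a few clients receive the current model, take several steps of stochastic gradient descent (SGD), and report the change. Over a wireless network, both the downlink message and the uplink message arrive with errors. Upadhyay and Hashemi \cite[Theorem~2]{uh} bound the effect of these errors for smooth non-convex losses, without assuming bounded client dissimilarity (BCD). They use the bound to choose the signal-to-noise ratio (SNR) of each link. This paper gives a simpler proof of that bound.

\subsection{Related Works}
Earlier analyses of FL treat a noisy downlink \cite{amiri} and noise on both links \cite{wei}. The proof in \cite{uh} follows Das et al.\ \cite{das}. It introduces local iterates for all clients, idle ones included, together with their average. Three nested lemmas then bound the gradients along the local trajectories, the error of the averaged gradient, and the progress in one round. A geometrically weighted sum over the rounds completes the argument.

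There are more economical analyses for noiseless channels. Karimireddy et al.\ \cite{scaffold} treat a round as one large step and measure client drift from the server's model. Bounds without dissimilarity assumptions are proved for full participation in \cite{huang,beik}. The closest recent work we know is that of Wang et al.\ \cite{wang}, who allow partial participation. They also assign a virtual trajectory to every client. Their Lemmas~2--8 express the sampling error through the dissimilarity of gradients along these trajectories, bound this quantity and the drift separately, and combine the estimates. They allow a more general variance condition than we do, but no channel noise.

The tools we use are known. Replacing BCD by $\|\nabla f_i\|^2\le 2Lf_i$ is from \cite{khaled,das}. Lemma~\ref{lem:step} is a variant of the usual descent inequality for biased SGD \cite{ajal}. Bounding the total drift by a fraction of itself is familiar from random reshuffling \cite{rr}. A splitting into a gradient frozen at the server's model, drift and noise is also used, for a different algorithm, in \cite{fedrada}. The potential in our last step is the one behind the Robbins--Siegmund lemma \cite{rs}.

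\subsection{Contributions}
Our contribution is to arrange these tools so that most of the intermediate estimates are no longer needed.
\begin{itemize}
\item We separate the drift from the update \emph{before} averaging over the choice of clients. The sampling error then involves gradients at the server's model only. This removes the virtual trajectories of \cite{uh,wang}, the averaged iterates of \cite{uh}, and the trajectory dissimilarity of \cite{wang}.
\item One estimate for one client, inequality \eqref{eq:moment}, controls both the drift and the variance of the server's step.
\item We bound the unweighted sum of squared gradient norms. The geometric output distribution of \cite{uh} enters only through an upper bound on its probabilities, so a uniform output works as well.
\end{itemize}
The result implies the bound of \cite{uh} term by term (Remark~\ref{rem:compare}). The scaling of the uplink noise, on which the pseudocode and the proof in \cite{uh} disagree, is settled in Remark~\ref{rem:scale}.

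\section{Preliminaries and System Model}
There are $n$ clients with losses $f_i:\mathbb{R}^d\to\mathbb{R}$, and the objective is $f=\frac1n\sum_{i=1}^n f_i$. The algorithm \texttt{Noisy-FedAvg} starts from a fixed $w_0$ and runs for $K$ rounds with step size $\eta>0$. In round $k$ the server draws a set $\mathcal S_k$ of $r$ clients, uniformly without replacement and independently of the past. Given $w_k$ and this draw, the selected clients carry out the following steps independently of one another.

\subsection{Noisy downlink communication}
Client $i\in\mathcal S_k$ receives the model with an additive error:
\begin{equation}\label{eq:down}
w^{(i)}_{k,0}=w_k+\nu^{(i)}_k .
\end{equation}

\subsection{Client level computation}
The client takes $E\ge1$ steps of SGD, each on a fresh batch. Writing $\xi^{(i)}_{k,\tau}$ for the error of the stochastic gradient, we have
\begin{equation}\label{eq:local}
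w^{(i)}_{k,\tau+1}=w^{(i)}_{k,\tau}-\eta\big(\nabla f_i(w^{(i)}_{k,\tau})+\xi^{(i)}_{k,\tau}\big),\qquad 0\le\tau<E .
\end{equation}

\subsection{Noisy uplink communication}
The sum of the client's stochastic gradients reaches the server with an additive error $e^{(i)}_k$, so that
\begin{equation}\label{eq:up}
w_{k+1}=w_k-\frac1r\sum_{i\in\mathcal S_k}\big(w^{(i)}_{k,0}-w^{(i)}_{k,E}+\eta\,e^{(i)}_k\big).
\end{equation}
The factor $\eta$ multiplies the uplink noise in the proof of \cite[Lemma~1]{uh} and in the \texttt{Noisy-SGD} model of that paper. It is missing from their Algorithm~1 and its description.

\subsection{Main assumptions}
The assumptions are those of \cite{uh}, except that we do not need the loss of each individual sample to be smooth.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Non-negativity}]\label{as:pos}
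Each $f_i$ satisfies $f_i\ge0$.
\end{assumption}
\begin{assumption}[\textbf{Bounded variance}]\label{as:var}
For each participating client, $\xi^{(i)}_{k,\tau}$ has mean zero given everything generated before its batch is drawn, and $\E\|\xi^{(i)}_{k,\tau}\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[\textbf{Noise model}]\label{as:noise}
The channel errors have mean zero and are independent of one another, of the client draws and of the batches. Their second moments are $\E\|e^{(i)}_k\|^2=U_k^2<\infty$ and $\E\|\nu^{(i)}_k\|^2=N_k^2<\infty$.
\end{assumption}

Smoothness gives $f_i(w+u)\le f_i(w)+\langle\nabla f_i(w),u\rangle+\frac L2\|u\|^2$, and likewise for $f$. Taking $u=-\nabla f_i(w)/L$ and using $f_i\ge0$ yields
\begin{equation}\label{eq:self}
\|\nabla f_i(w)\|^2\le 2Lf_i(w).
\end{equation}
The gradients grow at most linearly, so by induction all iterates are square integrable and every expectation below is finite. We write
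\[
\alpha:=\eta E,\qquad h:=\alpha L
\]
for the step size of a whole round and its dimensionless form.

\section{Noisy-FedAvg: Simplified Analysis}
We first examine one perturbed gradient step, and then view each communication round as such a step.

\subsection{One step of Noisy-SGD}
The two perturbations in the next lemma may be correlated in any way. This is what later allows us to estimate them separately.

\begin{lemma}\label{lem:step}
Let $h\le\frac12$, and let $w,b,z$ be square-integrable random vectors with $\E[z\mid w]=0$. Then $w^+=w-\alpha(\nabla f(w)+b+z)$ satisfies
\[
\E f(w^+)\le \E f(w)-\frac\alpha2\,\E\|\nabla f(w)\|^2+\frac\alpha2\,\E\|b\|^2+\alpha h\,\E\|z\|^2 .
\]
\end{lemma}
\begin{proof}
Put $g=\nabla f(w)$. By smoothness, $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $h\le\frac12$,
\[
f(w^+)\le f(w)-\alpha\langle g,g+b+z\rangle+\frac\alpha2\|g+b\|^2+\alpha h\|z\|^2 .
\]
Now use $\frac12\|g+b\|^2-\langle g,g+b\rangle=\frac12(\|b\|^2-\|g\|^2)$ and $\E\langle g,z\rangle=0$.
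\end{proof}

\subsection{Noisy-FedAvg}
\begin{theorem}[\textbf{Smooth non-convex losses}]\label{thm:main}
Consider \eqref{eq:down}--\eqref{eq:up} under Assumptions~\ref{as:smooth}--\ref{as:noise}. Let $\gamma>4$ and $\eta=\frac1{\gamma LE}\sqrt{r/K}$, so that $h=\frac1\gamma\sqrt{r/K}$. Suppose that
\begin{equation}\label{eq:K}
K\ge\max\Big(\frac{1024\,r^3}{9\gamma^2(\gamma^2-16)^2},\ \frac{4r}{\gamma^2}\Big).
\end{equation}
Put $q=\frac{n-r}{r(n-1)}$, with $q=0$ if $n=1$, and $\zeta=8h^2(q+\frac{2h}3)$. Independently of the run, draw $k^*\in\{0,\dots,K-1\}$ with probabilities $\mathbb P(k)=(1+\zeta)^{K-1-k}/\sum_{j=0}^{K-1}(1+\zeta)^j$. Then
\begin{equation}\label{eq:main}
\E\|\nabla f(w_{k^*})\|^2\le\frac{4\gamma Lf(w_0)}{\sqrt{rK}}
+\underbrace{\frac{4h}{rE^2K}\sum_{k=0}^{K-1}U_k^2}_{\text{Term I}}
+\underbrace{\frac{4h}{E}\Big(h+\frac1r\Big)\sigma^2}_{\text{Term II}}
+\underbrace{\frac{8L^2}{K}\sum_{k=0}^{K-1}N_k^2}_{\text{Term III}} .
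\end{equation}
The same bound holds if $k^*$ is uniform.
\end{theorem}

\begin{remark}[The original bound]\label{rem:compare}
With the same $\eta$, $K$ and $\mathbb P$, the right-hand side of \cite[Theorem~2]{uh} reads, in our notation,
\begin{multline}\label{eq:orig}
\frac{8\gamma Lf(w_0)}{\sqrt{rK}}+\frac{4h}{rE^2K}\sum_{k=0}^{K-1}U_k^2
+\frac{4h}{E}\Big(\frac hn\Big(1+\frac{2nE}3+n\Big)+\frac1r+q\Big)\sigma^2\\
+\frac{4L^2}{EK}\Big(1+4E+\frac{2h}{E}\Big(1+2E^2\Big\{\frac{3h}{E^2}+2\Big(2+\frac{3h^2}{E^2}\Big)\Big(\frac{2h}3+q\Big)\Big\}\Big)\Big)\sum_{k=0}^{K-1}N_k^2 .
\end{multline}
The first term is twice ours, and the uplink terms are equal. The bracket multiplying $\sigma^2$ exceeds $h+\frac1r$, and the downlink coefficient exceeds $16L^2/K$. Hence \eqref{eq:main} implies the bound \eqref{eq:orig} for all admissible parameters. This includes $E=1$, where the descent coefficient $\eta(E-1)/2$ in the original proof vanishes.
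\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $Kh^2/r=\gamma^{-2}$ and $Kh^3=r^{3/2}/(\gamma^3\sqrt K)$, the two conditions in \eqref{eq:K} say exactly that
\begin{equation}\label{eq:h}
Kh^2\Big(h+\frac3{2r}\Big)\le\frac3{32}\qquad\text{and}\qquad h\le\frac12 .
\end{equation}
Let $F_k=\E f(w_k)$, $G_k=\E\|\nabla f(w_k)\|^2$ and $V_k=2LF_k+\sigma^2/E$. Lemma~\ref{lem:round}, proved in the Appendix, shows that round $k$ is a step of the form in Lemma~\ref{lem:step}, with
\begin{equation}\label{eq:bz}
\E\|b\|^2\le4L^2N_k^2+2h^2V_k,\qquad \E\|z\|^2\le\frac1r\Big(V_k+\frac{U_k^2}{E^2}\Big).
\end{equation}
Substituting into Lemma~\ref{lem:step} gives $F_{k+1}\le(1+\rho)F_k-\frac\alpha2G_k+\alpha c_k$, where
\[
\rho:=2h^2\Big(h+\frac1r\Big),\qquad
c_k:=\frac{hU_k^2}{rE^2}+\frac hE\Big(h+\frac1r\Big)\sigma^2+2L^2N_k^2 .
\]
The potential $\Phi_k:=F_k+\frac\alpha2\sum_{j<k}G_j$ is at least $F_k$, so $\Phi_{k+1}\le(1+\rho)\Phi_k+\alpha c_k$. Since $F_K\ge0$,
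\begin{equation}\label{eq:sum}
\frac\alpha2\sum_{k<K}G_k\le\Phi_K\le\exp(\rho K)\Big(f(w_0)+\alpha\sum_{k<K}c_k\Big).
\end{equation}
By \eqref{eq:h} and $q\le\frac1r$, we have $\rho K\le\frac3{16}$ and $\zeta K\le\frac12$. In particular,
\begin{equation}\label{eq:P}
\mathbb P(k)\le(1+\zeta)^K/K\le\exp(1/2)/K ,
\end{equation}
and the uniform distribution obeys this bound too. As $\frac3{16}+\frac12=0.6875<\ln2$, inequalities \eqref{eq:sum} and \eqref{eq:P} give
\[
\E\|\nabla f(w_{k^*})\|^2=\sum_{k<K}\mathbb P(k)G_k\le\frac{4f(w_0)}{\alpha K}+\frac4K\sum_{k<K}c_k .
\]
This is \eqref{eq:main}, because $\alpha K=\sqrt{rK}/(\gamma L)$.
\end{proof}

\section{Consequences for SNR Control}
The SNR policy of \cite{uh} can be read off from Terms I and III.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, if $U_k^2\le u^2$ and $N_k^2\le v^2$ for all $k$, then
\[
\text{Term I}\le\frac{4u^2}{\gamma E^2\sqrt{rK}},\qquad \text{Term III}\le8L^2v^2 .
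\]
If $U_k^2\le u^2/\sqrt{k+1}$ and $N_k^2\le v^2/(E^2(k+1))$ for all $k$, then
\[
\text{Term I}\le\frac{8u^2}{\gamma E^2K\sqrt r},\qquad \text{Term III}\le\frac{8L^2v^2(1+\ln K)}{E^2K}.
\]
\end{corollary}
\begin{proof}
Substitute into \eqref{eq:main}, using $\sum_{k=1}^Kk^{-1/2}\le2\sqrt K$ and $\sum_{k=1}^Kk^{-1}\le1+\ln K$.
\end{proof}

\subsection{Implications}
At constant noise levels, the uplink term of the bound decays with $K$ and the downlink term does not. Under the decreasing schedule, both are $o(K^{-1/2})$. These conclusions about the uplink depend on the factor $\eta$ in \eqref{eq:up}, as we now show. A related contrast between noise on gradients and noise on parameters is studied for decentralized learning in \cite{chell}.

\begin{remark}[Unscaled uplink noise]\label{rem:scale}
Suppose that \eqref{eq:up} has $e^{(i)}_k$ in place of $\eta e^{(i)}_k$, as printed in \cite[Algorithm~1]{uh}. Applying Theorem~\ref{thm:main} to the noise $e^{(i)}_k/\eta$ proves \eqref{eq:main} with Term I replaced by
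\begin{equation}\label{eq:unscaled}
\frac{4L^2}{hrK}\sum_{k=0}^{K-1}U_k^2 .
\end{equation}
This change cannot be avoided. Take $d=L=1$, $f_i(w)=w^2/2$, $w_0=0$, $\sigma=N_k=0$ and $U_k=1$. Then $w_{k+1}=(1-\eta)^Ew_k-\frac1r\sum_{i\in\mathcal S_k}e^{(i)}_k$, and $(1-\eta)^{2E}\ge1-2h\ge0$. For $k\ge1/h$ it follows that
\[
\E\|\nabla f(w_k)\|^2\ge\frac1r\sum_{j<k}(1-2h)^j\ge\frac{1-\exp(-2)}{2hr}>\frac{0.43}{hr}.
\]
Let $K\to\infty$ with $n,r,E,\gamma$ fixed. By \eqref{eq:P}, the probability that $k^*<1/h$ tends to zero. So eventually $\E\|\nabla f(w_{k^*})\|^2\ge0.4/(hr)$, which is one tenth of \eqref{eq:unscaled} and grows like $\sqrt K$. Meanwhile \eqref{eq:orig} equals $4h/(rE^2)$ and tends to zero. Thus the bound \eqref{eq:orig} is false for unscaled noise, and \eqref{eq:unscaled} is sharp on this example up to a constant factor.
\end{remark}

\section{Conclusion}
The convergence bound of \cite{uh} follows from one perturbed gradient step and one moment estimate for a single client. The argument keeps the original parameter range, improves the constants, and permits a uniformly chosen output. It also shows that the small uplink term belongs to the model in which noise is added to the accumulated gradient. When noise of the same size is added to the model difference, the term must be replaced by \eqref{eq:unscaled}.

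\appendix[Lemma and Proof]
\begin{lemma}\label{lem:round}
Under Assumptions~\ref{as:smooth}--\ref{as:noise}, let $h\le\frac12$ and $V_k=2L\,\E f(w_k)+\sigma^2/E$. Then
$w_{k+1}=w_k-\alpha(\nabla f(w_k)+b+z)$ for random vectors $b,z$ that satisfy $\E[z\mid w_k]=0$ and \eqref{eq:bz}.
\end{lemma}
\begin{proof}
We drop the index $k$, so that $w=w_k$ and $w^{(i)}_\tau=w^{(i)}_{k,\tau}$. For $i\in\mathcal S$ put
\[
X^{(i)}_\tau:=\tau\nabla f_i(w)+\sum_{t<\tau}\xi^{(i)}_t,\qquad
b^{(i)}_\tau:=\nabla f_i(w^{(i)}_\tau)-\nabla f_i(w).
\]
The first $\tau$ stochastic gradients of client $i$ add up to $X^{(i)}_\tau+\sum_{t<\tau}b^{(i)}_t$. Hence \eqref{eq:up} has the required form, with
\[
b:=\frac1{rE}\sum_{i\in\mathcal S}\sum_{\tau<E}b^{(i)}_\tau,\qquad
z:=\frac1r\sum_{i\in\mathcal S}z^{(i)},\qquad
z^{(i)}:=\frac{X^{(i)}_E+e^{(i)}}{E}-\nabla f(w).
\]
Listed in the order drawn, the participants are exchangeable. From now on $i$ denotes the first of them, which is uniform on $\{1,\dots,n\}$ and independent of $w$. By Assumption~\ref{as:var}, the summands of $X^{(i)}_\tau$ are orthogonal in expectation. So \eqref{eq:self} gives
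\begin{equation}\label{eq:moment}
\E\|X^{(i)}_\tau\|^2\le2L\tau^2\,\E f(w)+\tau\sigma^2\le\tau EV,\qquad 0\le\tau\le E .
\end{equation}

\emph{The remainder $b$.} Let $R:=\frac1E\sum_{\tau<E}\E\|b^{(i)}_\tau\|^2$. By Jensen's inequality and exchangeability, $\E\|b\|^2\le R$. From \eqref{eq:down} and \eqref{eq:local},
\[
w^{(i)}_\tau-w=\big(\nu^{(i)}-\eta X^{(i)}_\tau\big)-\eta\sum_{t<\tau}b^{(i)}_t .
\]
Here $\E\langle\nu^{(i)},X^{(i)}_\tau\rangle=0$, because $\nu^{(i)}$ is centered given $(w,i)$ and each $\xi^{(i)}_t$ is centered given $\nu^{(i)}$. Also $\E\|\sum_{t<\tau}b^{(i)}_t\|^2\le E^2R$ by Cauchy--Schwarz. Smoothness and \eqref{eq:moment} therefore give
\[
\E\|b^{(i)}_\tau\|^2\le L^2\,\E\|w^{(i)}_\tau-w\|^2\le2L^2N^2+2h^2\frac\tau EV+2h^2R .
\]
Averaging over $0\le\tau<E$ and using $2h^2\le\frac12$, we get $R\le2L^2N^2+h^2V+R/2$. This proves the first bound in \eqref{eq:bz}.

\emph{The centered error $z$.} Given $w$ and the list of participants, their vectors $z^{(m)}$ are independent, with means $\delta_m:=\nabla f_m(w)-\nabla f(w)$. Since $\sum_{m=1}^n\delta_m=0$, we have $\E[z\mid w]=\E[z^{(i)}\mid w]=0$. Subtracting a conditional mean cannot increase a second moment, so \eqref{eq:moment} gives
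\[
\E\|z^{(i)}\|^2\le\frac{\E\|X^{(i)}_E+e^{(i)}\|^2}{E^2}\le V+\frac{U^2}{E^2}.
\]
If $r\ge2$, the second participant $j$ is uniform among the other $n-1$ clients, whence
\[
\E\langle z^{(i)},z^{(j)}\rangle=\E\langle\delta_i,\delta_j\rangle=-\frac{\E\|\delta_i\|^2}{n-1}\le0 .
\]
Expanding the square now gives $\E\|z\|^2\le\frac1r\E\|z^{(i)}\|^2$, which proves the second bound in \eqref{eq:bz}.
\end{proof}

\end{document}
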